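\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title{Certifying and Attaining the Optimal Welfare in Policy Learning: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much faster the optimal welfare can be bounded from below than it can be attained. We consider an experiment with a known propensity score, unrestricted treatment rules, and a bounded outcome that satisfies a noise condition, such as a binary outcome with conditional means bounded away from zero and one. We show that any distribution-free lower confidence band (LCB) based on $N$ observations can be converted into a treatment rule that uses $O(N^2\epsilon\log^3N)$ observations and has regret $O(\epsilon)$ wherever the LCB has median length at most $\epsilon$. The treatment effects may be arbitrarily complex, and the sample size is optimal up to the logarithmic factor. It follows that a class of distributions admits a distribution-free LCB of length $O(N^{-1/2})$ only if its minimax regret is $O(N^{-1/3}\log N)$. The exponent is exact. We give a class, satisfying the margin condition, that admits such an LCB although its minimax regret is of order $N^{-1/3}$. On this class, every LCB that covers the welfare of a selected policy has length of order at least $N^{-1/3}$.
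\end{abstract}

\noindent\texttt{Keywords:} policy learning, optimal welfare, lower confidence band, minimax regret, distribution-free inference, margin condition\\
\noindent\texttt{JEL Numbers:} C14, C21, C44

\section{Introduction}

A decision-maker (DM) who considers targeting a program faces two questions. The first is how much welfare the best treatment rule would deliver. The second is what that rule is. Ponomarev and Semenova (2024) propose answering the first question in a preliminary experiment, by reporting a lower confidence band (LCB) for the optimal welfare. They construct the LCB from suboptimal policies, since the welfare of any policy is a lower bound on the optimum.

This proposal ties the two questions together. An LCB that covers the welfare of a named policy cannot be much closer to the optimum than that policy is, so its length is limited by the regret of policy learning. It is natural to ask whether the limit belongs to the method or to the problem. Can a valid LCB certify welfare that no rule estimated from the same data delivers? If so, how much more data does the DM need to deliver it? And how well must the optimal policy be learnable for an LCB of root-$N$ length to exist?

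In this paper, we answer these questions up to logarithmic factors. We work with two treatments, a known propensity score, unrestricted policies, and a bounded outcome that satisfies a noise condition (Assumption \ref{ass:noise}). The LCB must cover under every distribution, but it needs to be short only on a class of interest.

Our first contribution is a conversion of LCBs into treatment rules. Given any valid LCB based on $N$ observations and a target $\epsilon\ge 1/N$, we construct a rule that uses
\[
M=O(N^2\epsilon\log^3N)
\]
observations and has regret $O(\epsilon)$ at every distribution where the LCB has median length at most $\epsilon$. For binary outcomes, the regret is at most $(1+\eta)\epsilon$ for any fixed $\eta>0$, so the rule essentially delivers the certified welfare. The construction treats the LCB as a black box. It involves no smoothness, margin, or complexity assumption.

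Our second contribution is to show that $N^2\epsilon$ observations can be necessary. The example has binary outcomes and treatment effects bounded away from zero. In it, a few pairs of observations from the same village prove that village-level targeting works, while the rule itself cannot be found without visiting most villages.

Together, these results determine how far inference can run ahead of learning. If the minimax regret on a class is of order $N^{-r}$, with $r\le 1/3$, no valid LCB is shorter than $N^{-2r/(1+r)}$, up to logarithms, and some classes attain this rate. In particular, regret of order $N^{-1/3}\log N$ is necessary for a root-$N$ LCB, and the exponent $1/3$ cannot be raised. The familiar sufficient condition, regret of order $N^{-1/2}$, is therefore not necessary.

\medskip
\noindent\textbf{Related Literature}\, The regret of treatment rules is studied by Manski (2004), Kitagawa and Tetenov (2018), and Athey and Wager (2021), among others. Inference on the optimal welfare is non-regular in the presence of ties (Hirano and Porter, 2012). Luedtke and van der Laan (2016) obtain a lower bound that stays valid when the estimated rule is poor and has root-$N$ length when its regret is small enough. Whitehouse, Austern, and Syrgkanis (2025) use smoothing. Ponomarev and Semenova (2024) and Chernozhukov, Lee, Rosen, and Sun (2025) use simultaneous bounds over a menu of policies. These papers give sufficient conditions for particular procedures. We are not aware of an earlier necessary condition that applies to every class and every valid procedure.

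That a value can be easier to estimate than to attain is known in specific models. See Jiao, Han, Fischer-Hwang, and Weissman (2017) for discrete distributions, Kong and Valiant (2018) and Kong, Valiant, and Brunskill (2020) for linear models, and Koch, Chou, Bibaut, and Kallus (2026) for many weak signals. Bastani, Bastani, and Chen (2026) compare finding an improving policy with testing that one exists.

The closest general results are the reductions from learning to refutation of Vadhan (2017) and Kothari and Livni (2018). The latter turn a procedure that uses $N$ examples to distinguish labels correlated with a concept class from random labels into a learner that uses order $N^3/\epsilon^2$ examples. We take from them the idea of extracting a predictor from the sensitivity of a test to one label. The hypotheses differ, and their reduction is computationally efficient while ours is not. Ours needs the LCB to be short only at the true distribution, and it finds the exact exponents of both $N$ and $\epsilon$.

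The proof also uses the decomposition of Hoeffding (1948), the minimax proof of the hard-core lemma (Impagliazzo, 1995), the sampling of convex combinations (Schapire, Freund, Bartlett, and Lee, 1998), chaining (Dudley, 1967), and variance penalties (Cesa-Bianchi, Mansour, and Stoltz, 2007; Maurer and Pontil, 2009). The example uses collision statistics as in Goldreich and Ron (2000) and Chan, Diakonikolas, Valiant, and Valiant (2014).

Section \ref{sec:setup} defines the two problems. Section \ref{sec:convert} converts LCBs into rules. Section \ref{sec:sharp} gives the matching example. Section \ref{sec:rates} derives the consequences for rates, and Section \ref{sec:concl} concludes. Proofs are in Appendices \ref{app:A} and \ref{app:B}.

\section{Setup}\label{sec:setup}

\subsection{Policy Learning Problem}

An observation is $Z=(X,D,Y)$. The covariate $X$ takes values in a standard Borel space $\mathcal X$, the treatment $D\in\{0,1\}$ is randomly assigned given $X$, and the outcome $Y$ takes values in a Borel set $\mathcal Y\subseteq[0,1]$. Samples are i.i.d., and all procedures may be randomized.

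\begin{assumption}[Overlap]\label{ass:overlap}
The propensity score $\pi(x)=P(D=1\mid X=x)$ is known and satisfies $\kappa\le\pi(x)\le1-\kappa$ for some $\kappa\in(0,1/2]$.
\end{assumption}

This assumption is maintained throughout. Let $\PP$ be the set of all distributions of $Z$ with propensity score $\pi$. Write $m(d,x)=\E[Y\mid D=d,X=x]$, $\tau(x)=m(1,x)-m(0,x)$, and $\bar m(x)=(m(1,x)+m(0,x))/2$.

A policy is a measurable function $q:\mathcal X\to[-1,1]$ that treats an individual with probability $(1+q(x))/2$. All policies are feasible.\footnote{Individual randomization is only a convenience. If $\omega$ is uniform on $[-1,1]$, treating the set $\{x:q(x)>\omega\}$ gives the same expected welfare.} The welfare of $q$ and the optimal welfare are
\begin{equation}\label{eq:welfare}
W_P(q)=\E[\bar m(X)]+\tfrac12\E[q(X)\tau(X)],\qquad W^*(P)=\E[\bar m(X)]+\tfrac12\E|\tau(X)|.
\end{equation}
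A rule $\hat q$ maps data to a policy. Its regret at $P$ is $W^*(P)-\E[W_P(\hat q)]$.

Fix two distributions $F_0,F_1$ on $\mathcal Y$ such that the mean of $F_1$ exceeds the mean of $F_0$ by $b>0$.

\begin{assumption}[Outcome Noise]\label{ass:noise}
For all $(x,d)$, $\;P(Y\in\cdot\mid X=x,D=d)\ge\kappa(F_0+F_1)$.
\end{assumption}

Let $\PP_\kappa\subseteq\PP$ be the set of distributions that satisfy Assumption \ref{ass:noise}. By the \emph{binary case} we mean $\mathcal Y=\{0,1\}$ with $F_y$ the point mass at $y$. There the assumption says that $m(d,x)\in[\kappa,1-\kappa]$, which amounts to the lower bound on conditional variances in Proposition 2 of Ponomarev and Semenova (2024). The assumption also holds, for $\kappa$ small enough, if the conditional density of $Y$ is bounded away from zero on a fixed interval. In that case, take $F_0$ and $F_1$ uniform on its two halves.

\subsection{Lower Confidence Bands}

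Fix $\alpha\in(0,1/2)$. A statistic $L$ based on $N$ observations is a \emph{valid LCB} if
\[
P(L\le W^*(P))\ge1-\alpha\quad\text{for all }P\in\PP.
\]
It has \emph{length at most $\epsilon$ at $P$} if $P(L\ge W^*(P)-\epsilon)\ge1/2$.

We call $L$ \emph{policy-based} if there is a rule $\hat q$, computed from the same $N$ observations, such that $P(L\le W_P(\hat q))\ge1-\alpha$ for all $P\in\PP$. Holdout evaluation gives a policy-based LCB. So does maximizing a simultaneous band over a menu of policies or their mixtures, which is how the least-favorable LCBs of Ponomarev and Semenova (2024) are built.

\subsection{Minimax Length and Minimax Regret}

Let $\PP_0\subseteq\PP_\kappa$ be any class of distributions. Denote by $R_M(\PP_0)$ the minimax regret over $\PP_0$ of rules that use at most $M$ observations. Denote by $\ell_N(\PP_0)$ the infimum of all $\epsilon$ such that some valid LCB has length at most $\epsilon$ at every $P\in\PP_0$.

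One comparison between these quantities is standard. Estimate a rule on half of the sample and bound its welfare on the other half by inverse propensity weighting. The Markov and Chebyshev inequalities give
\begin{equation}\label{eq:holdout}
\ell_N(\PP_0)\le C\big(R_{\lfloor N/2\rfloor}(\PP_0)+N^{-1/2}\big),
\end{equation}
where $C$ depends on $(\alpha,\kappa)$. Our subject is the reverse comparison.

\section{From Confidence Bands to Treatment Rules}\label{sec:convert}

\subsection{Shrinking the Treatment Effect}

Set $\bar\rho=1$ in the binary case and $\bar\rho=\kappa b$ otherwise, and fix $\rho\in(0,\bar\rho]$. For $P\in\PP_\kappa$ and a measurable $g:\mathcal X\to[0,1]$, let $u=\rho g\tau/(2b)$. Define $P_g$ by keeping the distribution of $(X,D)$ and setting
\begin{equation}\label{eq:Pg}
P_g(Y\in\cdot\mid x,d)=P(Y\in\cdot\mid x,d)-(2d-1)\,u(x)\,(F_1-F_0).
\end{equation}
Lemma \ref{lem:shrink} checks that $P_g\in\PP$. The change preserves $\bar m$ and replaces $\tau$ by $(1-\rho g)\tau$, so
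\begin{equation}\label{eq:drop}
W^*(P_g)=W^*(P)-\tfrac\rho2\,\E[g(X)|\tau(X)|].
\end{equation}

A valid LCB of length $\epsilon$ at $P$ must react to every $g$ that lowers the optimal welfare by more than $\epsilon$. Its sensitivity to an outcome at $x$ therefore carries information about the sign of $\tau(x)$. The obstacle is that this sensitivity must be measured between $P$ and $P_g$, where the DM has no data. However, a sample from such a distribution differs from a sample from $P$ in only about $N\epsilon$ outcomes. The DM can try all such edits and let new data choose among them.

\subsection{The Rule}\label{sec:rule}

The inputs are a statistic $L$ based on $N\ge2$ observations, a target $\epsilon\in[1/N,1]$, and a tolerance $\eta\in(0,1]$. Put
\[
\gamma=\tfrac12-\alpha,\quad n=2N,\quad \epsilon_1=(1+\eta)\epsilon,\quad \nu=\frac{n\epsilon_1}{b},\quad s=\big\lfloor(1+\sqrt{2/\gamma})\,\nu\big\rfloor,\quad V=\frac{4N\epsilon_1^2}{\kappa b^2\gamma^2}.
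\]
Let $K=2^{\bar k}$ be the smallest power of two with $K\ge V/(\eta^2\epsilon)$. Let $\mathcal W$ be the set of integer multiples of $\eta\epsilon$ in $(0,1]$.

\medskip\noindent\textbf{Step 1 (Scores).} For $w\in\mathcal W$, let $\phi_w(z_1,\dots,z_N)$ be the probability that $L\ge w$ given the data. Let $U_w(z_1,\dots,z_n)$ be the average of $\phi_w$ over all ordered subsamples of $N$ distinct indices. With $\pi_1=\pi$ and $\pi_0=1-\pi$, define
\begin{equation}\label{eq:score}
h_w(x;z_{2:n})=n\sum_{d\in\{0,1\}}(2d-1)\,\pi_d(x)\int U_w\big((x,d,y),z_{2:n}\big)\,(F_1-F_0)(dy).
\end{equation}

\noindent\textbf{Step 2 (Edits).} A \emph{batch} $B$ consists of $n-1$ observations. Each comes with two independent spare outcomes, simulated from $F_0$ and $F_1$. An \emph{edit} $e$ replaces at most $s$ of the observed outcomes, each by one of its two spares, and yields a sample $B^e$. There are at most $(2n)^s$ edits. Let $\mathcal I$ consist of all pairs $(w,e)$ and one additional index $0$. Set $H=\log|\mathcal I|$ and
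\[
h^B_0=0,\qquad h^B_{(w,e)}(x)=\frac{2\epsilon_1}{b\gamma}\,h_w(x;B^e).
\]

\noindent\textbf{Step 3 (Candidate policies).} Draw $K$ independent batches $B_1,\dots,B_K$. For $\iota=(\iota_1,\dots,\iota_K)\in\mathcal I^K$, set $q^\iota_{-1}=0$ and
\[
q^\iota_k=\operatorname{clip}\Big(\frac{1+\eta}{2^k}\sum_{i\le2^k}h^{B_i}_{\iota_i}\Big),\qquad k=0,\dots,\bar k,
\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$.

\medskip\noindent\textbf{Step 4 (Selection).} Draw $M'=\lceil(\bar k+1)^2KH/(\kappa^2\eta\epsilon)\rceil$ new observations, and write $\mathbb P$ for their sample average. Let
\[
f^\iota_k(Z)=\frac Y2\Big(\frac D{\pi(X)}-\frac{1-D}{1-\pi(X)}\Big)\big(q^\iota_k(X)-q^\iota_{k-1}(X)\big),\qquad\lambda_k=\frac{\kappa^2\,2^k}{(\bar k+1)K}.
\]
Choose $\hat\iota\in\mathcal I^K$ to maximize
\begin{equation}\label{eq:crit}
\widehat Q(\iota)=\sum_{k=0}^{\bar k}\Big(\mathbb Pf^\iota_k-\lambda_k\,\mathbb P(f^\iota_k)^2\Big),
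\end{equation}
and output $\hat q=q^{\hat\iota}_{\bar k}$. Up to a term that does not depend on $\iota$, the criterion is estimated welfare minus a penalty for imprecision at each level $k$.

\subsection{Attaining the Certified Welfare}

\begin{proposition}[Conversion]\label{prop:convert}
Let $N\ge2$, $\epsilon\in[1/N,1]$, $\eta\in(0,1]$, and $\rho\in(0,\bar\rho]$. The rule $\hat q$ uses at most $CN^2\epsilon\log^3N$ observations, where $C$ depends only on $(\alpha,\kappa,b,\eta)$. Suppose that $P\in\PP_\kappa$ and
\begin{enumerate}
\item $L$ has length at most $\epsilon$ at $P$;
\item $P_g(L\le W^*(P_g))\ge1-\alpha$ for all $g$, as is the case for every valid LCB.
\end{enumerate}
Then
\[
W^*(P)-\E[W_P(\hat q)]\le(1+7\eta)\,\epsilon/\rho.
\]
\end{proposition}

Proposition \ref{prop:convert} holds distribution by distribution, and the rule does not depend on $P$. Whatever structure an LCB exploits in order to be short, the same structure can be exploited to assign treatment. In the binary case we may take $\rho=1$. Then the expected welfare of the rule is within $7\eta\epsilon$ of the certified level $W^*(P)-\epsilon$.

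The sample size $N^2\epsilon$ arises twice. Each score has signal of order one and second moment of order $N\epsilon^2$. About $N\epsilon$ batches of size $2N$ are thus needed to bring the error of their average down to $\epsilon$. Next, level $k$ involves $2^k$ edits, each described by about $N\epsilon$ indices, and its increment has second moment of order $N\epsilon^2/2^k$. The product $N^2\epsilon^3$ is the same at every level. Selection with error $\epsilon$ therefore takes about $N^2\epsilon^3/\epsilon^2$ observations.

\begin{remark}[Coverage under the margin condition]\label{rm:margin}
Take $\rho\le1/2$. Every $P_g$ then has the same covariate distribution and the same optimal policies as $P$, and its treatment effects are at least half as large in absolute value. Suppose $P$ satisfies the margin condition $P(|\tau(X)|<t)\le(t/t_0)^\delta$ for $t<t_0$ (Tsybakov, 2004). Then $P_g$ satisfies it with $t_0/2$ in place of $t_0$. So Proposition \ref{prop:convert} also applies to LCBs whose coverage is guaranteed only under this slightly weaker margin condition. \hfill$\blacksquare$
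\end{remark}

\begin{remark}[Policy-based LCBs]
Evaluate $\hat q$ on a holdout sample of size $M$. This gives a policy-based LCB whose expected distance below $W^*(P)$ is at most $(1+7\eta)\epsilon/\rho+O(M^{-1/2})$. In this sense, restricting attention to policy-based LCBs multiplies the sample size by at most order $N\epsilon\log^3N$ when $\epsilon\ge N^{-1/2}$. \hfill$\blacksquare$
\end{remark}

\section{Optimality of the Conversion}\label{sec:sharp}

\subsection{The Data Generating Process}

Consider the binary case with $\pi=1/2$ and $\kappa=1/4$. Fix an integer $J\ge1$ and $p\in(0,1]$. The covariate space is $\{0\}\cup(\{1,\dots,J\}\times\{-1,0,1\})$.

With probability $1-p$, an individual has $X=0$. For this group, $m(0,0)$ and $m(1,0)$ are arbitrary numbers in $[1/4,3/4]$ with $\tau(0)\ge1/4$. With probability $p$, the individual lives in a village $j$ drawn uniformly from $\{1,\dots,J\}$. Village $j$ has a characteristic $\sigma_j\in\{-1,1\}$, and its residents have
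\[
m(d,x)=\tfrac12+\tfrac14(2d-1)\sigma_j.
\]
The characteristic is recorded for half of the residents, so $X=(j,\sigma_j)$ or $X=(j,0)$ with equal probability. Let $\PP_{J,p}$ be the class of all these distributions.

On this class $|\tau|\ge1/4$, so the margin condition holds with every exponent. The only difficulty is to assign treatment when the record is missing.

\subsection{The Lower Confidence Band}

The following notation applies to an arbitrary $P\in\PP$. Let $S\in\{-1,0,1\}$ be the recorded characteristic, with $S=0$ if $X=0$. Let $I_j$ be the indicator of village $j$. Put
\[
\Gamma=(2D-1)(2Y-1),\qquad \xi=\Gamma\,\one\{S=0\}-\tfrac12S,\qquad \psi=Y+\tfrac12\big(\Gamma\,\one\{X=0\}+\Gamma S+\tfrac12S^2\big).
\]
On $\PP_{J,p}$, the mean of $\psi$ is the optimal welfare. For other distributions it may be too large, and we correct it using pairs of observations from the same village. Let $\widehat A$ and $\widehat T$ be the $U$-statistics with kernels
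\[
k_A(Z,Z')=\sum_jI_jI_j',\qquad k_T(Z,Z')=k_A(Z,Z')\big(\xi\xi'+\tfrac12\one\{SS'=-1\}\big).
\]
Let $\bar\psi$ be the sample mean of $\psi$, and let $\hat p$ be the sample share with $X\ne0$. For a constant $C_1$ that depends only on $\alpha$, define
\[
\hat a=2\widehat A^{1/2}+4C_1/N,\qquad \overline T=2\max(\widehat T,0)+2C_1\hat a/N,
\]
and
\begin{equation}\label{eq:band}
L=\bar\psi-\frac{C_1}{\sqrt N}-\frac12\min\Big\{\frac32\Big(\hat p+\frac{C_1}{\sqrt N}\Big),\ \sqrt{2J\,\overline T}\Big\}.
\end{equation}

\subsection{Certifying without Learning}

\begin{proposition}[Matching Example]\label{prop:sharp}
Let $N\ge2$. There are constants $C_1$ and $C$, depending only on $\alpha$, such that:
\begin{enumerate}
\item The LCB \eqref{eq:band} is valid. At every $P\in\PP_{J,p}$, its length is at most
\[
C\big(N^{-1/2}+\min\{p,\ J^{1/4}(p/N)^{1/2}\}\big).
\]
\item $R_M(\PP_{J,p})\le\min\{p/8,\,J/(4M)\}$ for all $M$, and $R_M(\PP_{J,p})\ge p/16$ if $M\le J/(2p)$.
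\item If $(2Np+16)/J<1/2-\alpha$ and $\epsilon<p/32$, no policy-based LCB has length at most $\epsilon$ at every $P\in\PP_{J,p}$.
\end{enumerate}
\end{proposition}

To compare with Proposition \ref{prop:convert}, fix any $\Lambda\ge1$ and let $N$ be large. Let $C'N^{-1/2}\le\epsilon\le1/(16\Lambda)$, and take
\[
p=16\Lambda\epsilon,\qquad J=\lfloor c\,(N\epsilon/\Lambda)^2\rfloor,
\]
where $C'$ is large and $c$ is small, both depending only on $\alpha$. By part 1, the LCB has length at most $\epsilon$. By part 2, every rule has worst-case regret at least $\Lambda\epsilon$ unless it uses order $N^2\epsilon/\Lambda^3$ observations. So the sample size in Proposition \ref{prop:convert} cannot be reduced by more than order $\log^3N$, even if the regret may be a large multiple of $\epsilon$.

\section{Implications for Root-$N$ Inference}\label{sec:rates}

\begin{proposition}[Cube-Root Law]\label{prop:rates}
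Let $\PP_0\subseteq\PP_\kappa$ be any class and let $r\in(0,1/3]$.
\begin{enumerate}
\item If $\ell_N(\PP_0)=O(N^{-1/2})$, then $R_M(\PP_0)=O(M^{-1/3}\log M)$.
\item If $R_M(\PP_0)\ge cM^{-r}$ for some $c>0$ and all $M$, then for some $c'>0$ and all large $N$,
\[
\ell_N(\PP_0)\ge c'\,(N^2\log^3N)^{-r/(1+r)}.
\]
\item There is a class $\PP^r$, with a countable covariate space, binary outcomes, $\pi=1/2$, conditional means in $[1/4,3/4]$, and $|\tau|\ge1/4$, such that
\[
R_M(\PP^r)\asymp M^{-r}\qquad\text{and}\qquad\ell_N(\PP^r)=O(N^{-2r/(1+r)}).
\]
Every policy-based LCB has worst-case length of order at least $N^{-r}$ on $\PP^r$.
\end{enumerate}
\end{proposition}

Proposition \ref{prop:rates} and \eqref{eq:holdout} divide classes into three groups by the order $N^{-r}$ of their minimax regret. If $r\ge1/2$, a root-$N$ LCB always exists. If $r<1/3$, it never does. At $r=1/3$ it can exist, and where it exists with $r<1/2$, holdout evaluation does not deliver it. Part 2 also turns any polynomial lower bound on regret into a lower bound on the length of every valid LCB.

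\begin{remark}[Scope]
The results concern two treatments and unrestricted policies, and we make no claim for outcomes that violate Assumption \ref{ass:noise}. The maximization in \eqref{eq:crit} is over exponentially many candidates, so Proposition \ref{prop:convert} is a statement about sample size and not about computation. In the example of Section \ref{sec:sharp}, the covariate distribution varies over the class. We do not know whether the exponent $1/3$ remains exact for binary outcomes when that distribution is fixed. \hfill$\blacksquare$
\end{remark}

\section{Conclusion}\label{sec:concl}

We compared certifying the optimal welfare with attaining it, for unrestricted policies in experiments with noisy bounded outcomes. Welfare certified to within $\epsilon$ by $N$ observations can be attained to within $O(\epsilon)$ by about $N^2\epsilon$ observations, and in general by no fewer. As a result, a distribution-free LCB of root-$N$ length requires cube-root regret, up to a logarithm, and in some classes it requires nothing more.

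\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.
\item Bastani, H., O. Bastani, and S. Chen (2026). A hierarchy of policy learning problems. arXiv:2607.03385.
\item Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 321--352.
\item Chan, S.-O., I. Diakonikolas, G. Valiant, and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proceedings of SODA}.
\item Chernozhukov, V., S. Lee, A. M. Rosen, and L. Sun (2025). Policy learning with confidence. arXiv:2502.10653.
\item Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis} 1, 290--330.
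\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.
\item Goldreich, O. and D. Ron (2000). On testing expansion in bounded-degree graphs. ECCC Report TR00-020.
\item Hirano, K. and J. Porter (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. \emph{Proceedings of FOCS}.
\item Jiao, J., Y. Han, I. Fischer-Hwang, and T. Weissman (2017). Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.
\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
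\item Koch, B., W. Chou, A. Bibaut, and N. Kallus (2026). Policy learning with weak signals. arXiv:2610.10167.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Proceedings of NeurIPS}.
\item Kong, W., G. Valiant, and E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. \emph{Proceedings of AISTATS}.
\item Kothari, P. K. and R. Livni (2018). Improper learning by refuting. \emph{Proceedings of ITCS}. arXiv:1709.03871.
\item Luedtke, A. and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.
\item Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.
\item Maurer, A. and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of COLT}.
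\item Ponomarev, K. and V. Semenova (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.
\item Schapire, R. E., Y. Freund, P. Bartlett, and W. S. Lee (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics} 26, 1651--1686.
\item Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics} 32, 135--166.
\item Vadhan, S. (2017). On learning vs.\ refutation. \emph{Proceedings of COLT}.
\item Whitehouse, J., M. Austern, and V. Syrgkanis (2025). Inference on optimal policy values and other irregular functionals via smoothing. Working paper.
\end{list}}

\appendix

\section{Proofs for Section \ref{sec:convert}}\label{app:A}

\paragraph{Notation and structure of the proof.} Fix $P$ as in Proposition \ref{prop:convert}. Inside expectations, functions of $x$ are evaluated at a new draw $X$ that is independent of everything else.

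A \emph{selector} is a Markov kernel that draws an index $\iota\in\mathcal I$ given a batch $B$. It may depend on $P$ and is used only in the analysis. We identify it with the random function $h=h^B_\iota$, and write $\bar h(x)=\E[h(x)]$. A selector is \emph{admissible} if $\E[h^2]\le V$.

Lemmas \ref{lem:shrink} and \ref{lem:influence} are auxiliary. Lemma \ref{lem:one} finds an admissible selector for each $g$. Lemma \ref{lem:all} combines these into one selector. Lemma \ref{lem:avg} shows that it generates a good candidate policy. The final step shows that $\hat q$ does almost as well.

\subsection{Auxiliary statements}

\begin{lemma}[Shrunken distributions]\label{lem:shrink}
For every $g$, we have $P_g\in\PP$ and $P_g(Y\in\cdot\mid x,d)\ge\frac\kappa2(F_0+F_1)$. An observation from $P$ can be turned into one from $P_g$ by a randomized operation that, with probability $\E|u|$, replaces its outcome by one of its spares and otherwise leaves it unchanged.
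\end{lemma}

\begin{proof}
Let $v=(2d-1)u(x)$, with positive and negative parts $v_+$ and $v_-$. Then \eqref{eq:Pg} removes the measure $v_+F_1+v_-F_0$ and adds $v_+F_0+v_-F_1$.

If $\rho\le\kappa b$, then $|v|\le\kappa/2$. In the binary case, the new mean $m(d,x)-v$ lies between $m(0,x)$ and $m(1,x)$, hence in $[\kappa,1-\kappa]$. In both cases, the removed measure is at most $P(Y\in\cdot\mid x,d)$ and the stated lower bound holds.

Mark the observation with probability equal to the density of the removed measure with respect to $P$. If it is marked, use the spare from $F_0$ when $v>0$ and the spare from $F_1$ when $v<0$. The result has distribution $P_g$, and the probability of a mark is $\E|u|$.
\end{proof}

\begin{lemma}[Second moment of the score]\label{lem:influence}
If $Z_{2:n}$ is an i.i.d.\ sample from $P_g$, then $\E[h_w(X;Z_{2:n})^2]\le N/\kappa$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $Z_1,\dots,Z_n$ be i.i.d.\ from $P_g$. Symmetrizing $\phi_w$ does not change $U_w$, so assume that $\phi_w$ is symmetric. Its Hoeffding decomposition is the orthogonal sum
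\[
\phi_w=\sum_{\mathcal S\subseteq\{1,\dots,N\}}\varphi_{|\mathcal S|}(Z_{\mathcal S}).
\]
Let $v_k=\binom Nk\E[\varphi_k^2]$. Since $\phi_w\in[0,1]$, we have $\sum_{k\ge1}v_k\le1/4$.

A given set of $k$ indices is contained in a fraction $c_k=\binom Nk/\binom nk\le2^{-k}$ of the subsamples. Hence
\[
U_w=\sum_{\mathcal S\subseteq\{1,\dots,n\},\ |\mathcal S|\le N}c_{|\mathcal S|}\,\varphi_{|\mathcal S|}(Z_{\mathcal S}).
\]
The difference $\widetilde U=U_w-\E[U_w\mid Z_{2:n}]$ consists of the terms with $1\in\mathcal S$. Therefore
\[
\E[\widetilde U^2]=\sum_{k=1}^N\frac kn\binom nkc_k^2\,\E[\varphi_k^2]=\frac1n\sum_{k=1}^Nk\,c_kv_k\le\frac1{8n},
\]
because $k2^{-k}\le1/2$.

\textbf{Step 2.} The measure $F_1-F_0$ has total mass zero, so $U_w$ may be replaced by $\widetilde U$ in \eqref{eq:score}. For fixed $(x,d,z_{2:n})$, Lemma \ref{lem:shrink} gives
\[
\Big(\int\widetilde U\,d(F_1-F_0)\Big)^2\le2\int\widetilde U^2\,d(F_0+F_1)\le\frac4\kappa\int\widetilde U^2\,P_g(dy\mid x,d).
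\]
Apply Jensen's inequality with the weights $\pi_d(x)$, and integrate over $x$ and $z_{2:n}$. This yields $\E[h_w^2]\le n^2\cdot(4/\kappa)\cdot1/(8n)=N/\kappa$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convert}}

\begin{lemma}[One perturbation]\label{lem:one}
If $\E[g|\tau|]=2\epsilon_1/\rho$, there is an admissible selector with $\E[g\tau\bar h]\ge\E[g|\tau|]$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (A test).} By \eqref{eq:drop}, $W^*(P_g)=W^*(P)-\epsilon_1$. Let $w$ be the largest integer multiple of $\eta\epsilon$ that does not exceed $W^*(P)-\epsilon$. Then $w>W^*(P_g)\ge0$, so $w\in\mathcal W$. The two conditions of the proposition give
\[
P(L\ge w)\ge1/2,\qquad P_g(L\ge w)\le\alpha.
\]

\textbf{Step 2 (Its derivative).} For $t\in[0,1]$, we have $P_{tg}=P+t(P_g-P)$. The function
\[
\beta(t)=P_{tg}(L\ge w)=\int U_w\,dP_{tg}^{\,n}
\]
is a polynomial with $\beta(0)-\beta(1)\ge\gamma$. By the symmetry of $U_w$, together with \eqref{eq:Pg} and \eqref{eq:score},
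\[
-\beta'(t)=\E\big[u(X)\,h_w(X;Z_{2:n})\big],\qquad Z_{2:n}\sim P_{tg}^{\,n-1}.
\]
By the mean value theorem, we can fix $t$ such that this expectation is at least $\gamma$.

\textbf{Step 3 (An edit).} Apply the operation of Lemma \ref{lem:shrink} for $tg$ independently to each observation in the batch. This produces a sample from $P_{tg}^{\,n-1}$. If at most $s$ outcomes are replaced, select $(w,e)$, where $e$ is the resulting edit. Otherwise select $0$.

Since $\E|u|=\epsilon_1/b$, the number of replacements is binomial with mean and variance at most $\nu$. By Chebyshev's inequality, it exceeds $s$ with probability at most $\gamma/(2\nu)$. Since $|h_w|\le n$, this event contributes at most $n\,\E|u|\cdot\gamma/(2\nu)=\gamma/2$ to the expectation in Step 2. Hence
\[
\E[u\bar h]\ge\frac{2\epsilon_1}{b\gamma}\cdot\frac\gamma2=\frac{\epsilon_1}b.
\]
Because $u=\rho g\tau/(2b)$, this says that $\E[g\tau\bar h]\ge2\epsilon_1/\rho$. Finally, Lemma \ref{lem:influence} applied to $tg$ gives $\E[h^2]\le(2\epsilon_1/(b\gamma))^2N/\kappa=V$.
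\end{proof}

\begin{lemma}[All perturbations]\label{lem:all}
There is an admissible selector with
\[
\E\big[(|\tau|-\tau\bar h)_+\big]\le2\epsilon_1/\rho+\eta\epsilon.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of means $\bar h$ of admissible selectors. Its elements are bounded, and it contains $0$. It is convex, because a mixture of admissible selectors is admissible. Put $\Psi(g,\bar h)=\E[g(|\tau|-\tau\bar h)]$.

If $\E[g|\tau|]\le2\epsilon_1/\rho$, then $\Psi(g,0)\le2\epsilon_1/\rho$. Otherwise, Lemma \ref{lem:one} applies to $cg$ for some $c\in(0,1)$. It gives $\bar h\in\mathcal C$ with $\Psi(cg,\bar h)\le0$, and so $\Psi(g,\bar h)\le0$. Thus
\[
\sup_g\inf_{\bar h\in\mathcal C}\Psi(g,\bar h)\le2\epsilon_1/\rho.
\]

We use the minimax theorem of Fan (1953) in the following form. If a function on a product of two convex sets is affine in each argument, and the first set is compact in a Hausdorff topology that makes the function continuous in its first argument, then the supremum over the first set and the infimum over the second may be interchanged. Here the set $\{0\le g\le1\}$ is weak-$*$ compact in $L^\infty(P_X)$, and $\Psi(\cdot,\bar h)$ is weak-$*$ continuous. Since $\sup_g\Psi(g,\bar h)=\E[(|\tau|-\tau\bar h)_+]$, the lemma follows.
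\end{proof}

Apply the selector of Lemma \ref{lem:all} independently to the $K$ batches. Call the resulting index vector $\iota^*$, and write $q_k=q_k^{\iota^*}$.

\begin{lemma}[A good candidate]\label{lem:avg}
We have $\E[(q_k-q_{k-1})^2]\le4V2^{-k}$ for $0\le k\le\bar k$, and
\[
W^*(P)-\E[W_P(q_{\bar k})]\le(1+3\eta)\epsilon/\rho+\tfrac32\eta\epsilon.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (Increments).} Let $\hat h_k$ be the average of the first $2^k$ selected functions. These functions are i.i.d. For $k\ge1$, the difference $\hat h_k-\hat h_{k-1}$ equals $2^{-k}$ times a sum of $2^k$ of them, half with each sign. It has mean zero at every $x$, so $\E[(\hat h_k-\hat h_{k-1})^2]\le V2^{-k}$. Also, $\E[\hat h_0^2]\le V$. The first claim follows because $\operatorname{clip}$ is 1-Lipschitz and $1+\eta\le2$.

\textbf{Step 2 (Regret).} Let $\varsigma=\operatorname{sign}(\tau)$ and $\hat h=\hat h_{\bar k}$. Using $(y-\eta)_+\le y^2/(4\eta)$, we have, wherever $\tau\neq0$,
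\begin{align*}
1-\varsigma q_{\bar k}&\le\big(1-(1+\eta)\varsigma\hat h\big)_+\\
&\le(1+\eta)(1-\varsigma\bar h)_++\big((1+\eta)|\hat h-\bar h|-\eta\big)_+\\
&\le(1+\eta)(1-\varsigma\bar h)_++(\hat h-\bar h)^2/\eta.
\end{align*}
Multiply by $|\tau|/2\le1/2$ and take expectations. Since $\E[(\hat h-\bar h)^2]\le V/K\le\eta^2\epsilon$, equation \eqref{eq:welfare} and Lemma \ref{lem:all} bound the regret by
\[
(1+\eta)\Big(\frac{\epsilon_1}\rho+\frac{\eta\epsilon}2\Big)+\frac{\eta\epsilon}2\le(1+3\eta)\frac\epsilon\rho+\frac32\eta\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convert}]
\textbf{Step 1 (Deviations).} Condition on the batches, and write $Pf$ for the mean of $f(Z)$. The function $f_k^\iota$ depends on $\iota$ only through its first $2^k$ entries, so there are at most $\exp(2^kH)$ such functions. Each satisfies $|f_k^\iota|\le1/\kappa$, and hence $\lambda_k|f_k^\iota|\le1/2$.

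The inequality $e^{y-y^2}\le1+y$ holds for $y\ge-1/2$. For each $f=f_k^\iota$, it gives
\[
\E\exp\Big(\lambda_kM'\big(\mathbb Pf-\lambda_k\mathbb Pf^2-Pf\big)\Big)\le\big((1+\lambda_kPf)\,e^{-\lambda_kPf}\big)^{M'}\le1.
\]
Bounding a maximum of exponentials by their sum and using Jensen's inequality,
\[
\E\max_\iota\big(\mathbb Pf_k^\iota-\lambda_k\mathbb P(f_k^\iota)^2-Pf_k^\iota\big)\le\frac{2^kH}{\lambda_kM'}.
\]
The right-hand sides sum over $k$ to $(\bar k+1)^2KH/(\kappa^2M')\le\eta\epsilon$. Moreover, $\sum_kPf_k^\iota=W_P(q_{\bar k}^\iota)-\E[\bar m]$. Therefore
\begin{equation}\label{eq:sel1}
\E[W_P(\hat q)]-\E[\bar m]\ge\E[\widehat Q(\hat\iota)]-\eta\epsilon.
\end{equation}

\textbf{Step 2 (Comparison).} By definition, $\widehat Q(\hat\iota)\ge\widehat Q(\iota^*)$, and $\iota^*$ is independent of the selection sample. Lemma \ref{lem:avg} gives $\E[(f_k^{\iota^*})^2]\le V2^{-k}/\kappa^2$. The expected penalty at $\iota^*$ is thus at most $V/K\le\eta\epsilon$, and
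\begin{equation}\label{eq:sel2}
\E[\widehat Q(\hat\iota)]\ge\E[W_P(q_{\bar k})]-\E[\bar m]-\eta\epsilon.
\end{equation}
By \eqref{eq:sel1}, \eqref{eq:sel2}, and Lemma \ref{lem:avg}, the regret of $\hat q$ is at most
\[
(1+3\eta)\epsilon/\rho+\tfrac72\eta\epsilon\le(1+7\eta)\epsilon/\rho.
\]

\textbf{Step 3 (Sample size).} Let $C$ denote constants that depend on $(\alpha,\kappa,b,\eta)$. Since $1\le N\epsilon\le N$, we have
\[
K\le CN\epsilon,\qquad\bar k+1\le C\log N,\qquad s\le CN\epsilon,\qquad|\mathcal W|\le N/\eta.
\]
Hence $H\le CN\epsilon\log N$. The batches use $K(n-1)\le CN^2\epsilon$ observations, and the selection uses $M'\le CN^2\epsilon\log^3N$.
\end{proof}

\section{Proofs for Sections \ref{sec:sharp}--\ref{sec:rates}}\label{app:B}

\subsection{Proof of Proposition \ref{prop:sharp}}

\textbf{Step 1 (A population bound).} For an arbitrary $P\in\PP$, define
\[
a_j=\E[I_j],\qquad a_j^\pm=\E[I_j\one\{S=\pm1\}],\qquad d_j=\E[I_j\xi],
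\]
and
\[
A=\sum_ja_j^2,\qquad T=\sum_j(d_j^2+a_j^+a_j^-),\qquad\Delta=\sum_j\big(|d_j|+\min(a_j^+,a_j^-)\big).
\]
Since $\pi=1/2$, we have $\E[\Gamma\mid X]=\tau(X)$ and $\E[Y]=\E[\bar m]$. Also,
\[
\E[\Gamma\,\one\{X=(j,0)\}]=d_j+\tfrac12(a_j^+-a_j^-),\qquad|a_j^+-a_j^-|=a_j^++a_j^--2\min(a_j^+,a_j^-).
\]
It follows that
\begin{align*}
\E|\tau|&\ge\E[\Gamma\,\one\{X=0\}]+\E[\Gamma S]+\sum_j\big|d_j+\tfrac12(a_j^+-a_j^-)\big|\\
&\ge\E[\Gamma\,\one\{X=0\}]+\E[\Gamma S]+\tfrac12\E[S^2]-\Delta.
\end{align*}
Thus
\begin{equation}\label{eq:pop}
W^*(P)\ge\E[\psi]-\Delta/2,\qquad\Delta\le\min\big\{\tfrac32P(X\ne0),\ \sqrt{2JT}\big\}.
\end{equation}
The bounds on $\Delta$ use $|\xi|\le1$ and the Cauchy--Schwarz inequality, respectively. On $\PP_{J,p}$, direct calculation gives $T=0$, $A=p^2/J$, and $W^*(P)=\E[\psi]$.

\medskip\noindent\textbf{Step 2 (The $U$-statistics).} A $U$-statistic with a symmetric kernel $k$ of order two has variance at most $4\zeta_1/N+4\zeta_2/N^2$, where $\zeta_1=\E[\E[k\mid Z]^2]$ and $\zeta_2=\E[k^2]$ (Hoeffding, 1948).

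The kernels $k_A$ and $k_T$ have means $A$ and $T$. Both are bounded in absolute value by the indicator $k_A$, so $\zeta_2\le A$ for both. For $k_A$, we have $\zeta_1=\sum_ja_j^3\le\sqrt A\,A$. For an observation in village $j$,
\[
\E[k_T\mid Z]=\xi d_j+\tfrac12\big(a_j^-\one\{S=1\}+a_j^+\one\{S=-1\}\big).
\]
So, for $k_T$,
\[
\zeta_1\le2\sum_ja_jd_j^2+\tfrac12\sum_ja_j^+a_j^-(a_j^++a_j^-)\le2\sqrt A\,T.
\]
If $\theta$ denotes the mean of either statistic, its standard deviation is therefore at most $(8\sqrt A\,\theta/N)^{1/2}+2\sqrt A/N$.

Now use Chebyshev's inequality and the inequality of arithmetic and geometric means. For $C_1$ large enough, depending only on $\alpha$, the following four bounds hold jointly with probability at least $1-\alpha$:
\begin{align*}
|\bar\psi-\E\psi|&\le C_1/\sqrt N,&|\hat p-P(X\ne0)|&\le C_1/\sqrt N,\\
|\widehat A-A|&\le A/2+C_1\sqrt A/N,&|\widehat T-T|&\le T/2+C_1\sqrt A/N.
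\end{align*}

\medskip\noindent\textbf{Step 3 (Part 1).} On this event, either $A\le4\widehat A$ or $\sqrt A\le4C_1/N$. Hence $\sqrt A\le\hat a$ and $T\le\overline T$. By \eqref{eq:pop}, $L\le W^*(P)$, which proves validity.

If $P\in\PP_{J,p}$, the same event gives $\hat a\le C(\sqrt A+1/N)$ and $\overline T\le C(\sqrt A/N+1/N^2)$. Consequently,
\[
W^*(P)-L\le C\Big(N^{-1/2}+\min\big\{p,\ J^{1/4}(p/N)^{1/2}+\sqrt J/N\big\}\Big).
\]
If $\sqrt J\le Np$, then $\sqrt J/N\le J^{1/4}(p/N)^{1/2}$. Otherwise, $p\le J^{1/4}(p/N)^{1/2}$. In both cases, the term $\sqrt J/N$ can be dropped after doubling $C$.

\medskip\noindent\textbf{Step 4 (Part 2).} For $P\in\PP_{J,p}$ and any policy $q$,
\begin{equation}\label{eq:reg}
W^*(P)-W_P(q)\ge\frac p{8J}\sum_j\big(1-\sigma_jq(j,0)\big),
\end{equation}
with equality if $q$ treats $X=0$ and follows the record whenever $S\ne0$. Consider such a rule that sets $q(j,0)=\sigma_j$ if the sample contains a record from village $j$, and $q(j,0)=0$ otherwise. Its regret is
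\[
\frac p8\Big(1-\frac p{2J}\Big)^M\le\min\Big\{\frac p8,\frac J{4M}\Big\}.
\]

For the lower bound, fix the conditional means at $X=0$ and draw the $\sigma_j$ independently and uniformly. The likelihood involves only the villages that appear in the sample. Given the data, the remaining signs are still independent and uniform. If $M\le J/(2p)$, each village is absent with probability at least $1-Mp/J\ge1/2$. By \eqref{eq:reg}, the average regret of any rule is at least $p/16$.

\medskip\noindent\textbf{Step 5 (Part 3).} Use the same prior with $N$ observations. By Markov's inequality, more than $J/2$ villages appear in the sample with probability at most $2Np/J$. Given the data and a policy $\hat q$, the sum of $\sigma_j\hat q(j,0)$ over the absent villages has mean zero and variance at most $J$. It exceeds $J/4$ with probability at most $16/J$. By \eqref{eq:reg},
\[
\Pr\big(W^*(P)-W_P(\hat q)<p/32\big)\le(2Np+16)/J<1/2-\alpha.
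\]
A policy-based LCB with length at most $\epsilon<p/32$ throughout $\PP_{J,p}$ would make this probability at least $1/2-\alpha$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:rates}}

Take $\eta=1$ and $\rho=\bar\rho$ in Proposition \ref{prop:convert}. For every $\epsilon\in[1/N,1]$ with $\epsilon>\ell_N(\PP_0)$,
\begin{equation}\label{eq:key}
R_M(\PP_0)\le8\epsilon/\bar\rho\qquad\text{whenever }M\ge CN^2\epsilon\log^3N.
\end{equation}

\noindent\textbf{Part 1.} Choose $C_0$ such that $\ell_N(\PP_0)<C_0N^{-1/2}$ for large $N$. Given a large $M$, set $N=\lfloor c_0M^{2/3}/\log^2M\rfloor$ and $\epsilon=C_0N^{-1/2}$. For small $c_0$, the condition in \eqref{eq:key} holds, and $\epsilon=O(M^{-1/3}\log M)$.

\medskip\noindent\textbf{Part 2.} Apply \eqref{eq:key} with $M=\lceil CN^2\epsilon\log^3N\rceil$. This gives $cM^{-r}\le8\epsilon/\bar\rho$, and hence $\epsilon\ge c'(N^2\log^3N)^{-r/(1+r)}$. For large $N$, this threshold lies strictly between $1/N$ and $1$. So $\ell_N(\PP_0)$ cannot be below it.

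\medskip\noindent\textbf{Part 3.} Let $\mu_J=J^{1/(1-r)}$ and $p_J=\mu_J^{-r}$, so that $J/p_J=\mu_J$. Let $\PP^r$ be the union of the classes $\PP_{J,p_J}$ over $J\ge1$, with the value of $J$ appended to every covariate. Note that $\mu_{J+1}/\mu_J\le3$.

By Proposition \ref{prop:sharp}(2), the regret on the $J$th class is at most
\[
\min\{\mu_J^{-r},\ \mu_J^{1-r}/M\}\le M^{-r}.
\]
The smallest $J$ with $\mu_J\ge2M$ gives a lower bound of the same order.

For the LCB, read $J$ from the first observation and apply \eqref{eq:band} to the other $N-1$. Treat every covariate value that is not a village of the $J$th class as $X=0$. Merging covariate values cannot raise the optimal welfare, so the LCB is valid conditionally on the first observation. By Proposition \ref{prop:sharp}(1), its length on the $J$th class is at most
\[
C\Big(N^{-1/2}+\min\big\{\mu_J^{-r},\ \mu_J^{(1-3r)/4}N^{-1/2}\big\}\Big).
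\]
The first term in the minimum decreases in $\mu_J$, and the second is non-decreasing because $r\le1/3$. At $\mu_J=N^{2/(1+r)}$ both equal $N^{-2r/(1+r)}$, which is at least $N^{-1/2}$. This proves the bound on $\ell_N(\PP^r)$.

Finally, take the smallest $J$ with $\mu_J\ge4N/(1/2-\alpha)$. For large $N$, the condition of Proposition \ref{prop:sharp}(3) holds. Every policy-based LCB then has worst-case length at least $p_J/32$, which is of order $N^{-r}$. \hfill$\blacksquare$

\end{document}
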